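# The Rank of Label Misalignment in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank personalized Federated Learning (pFL) constrains the rank of the matrix whose columns are the clients' models. One motivation is label misalignment: two groups that swap two labels need opposite linear classifiers, so rank one serves both. We determine the rank required when there are $C\ge3$ classes and clients may permute the labels arbitrarily. For linear heads on shared class-probability vectors, the answer depends on the confidence of the shared features. The least rank is exactly $C$ for one-hot features. It is $\Theta\big(C+C\log C/\log(1/\varepsilon)\big)$ when the true class has probability at least $1-\varepsilon>1/2$, and exactly $(C-1)^2$ when the true class is only known to be the most probable. The upper bounds are explicit, and the lower bounds assume nothing about norms or margins. We also treat insufficient rank, randomly drawn clusters, and fully factorized deep networks.

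## 1 Introduction

Personalized Federated Learning trains a separate model for each client while sharing what the clients have in common. Dadras et al. (2025) express this common structure through the rank of $\mathbf\Theta=[\boldsymbol\theta_1,\dots,\boldsymbol\theta_n]$:

$$\min_{\mathbf\Theta}\ \frac1n\sum_{i=1}^n f_i(\boldsymbol\theta_i)\quad\text{s.t.}\quad \operatorname{rank}(\mathbf\Theta)\le r. \tag{1}$$

Their method, pFL$^{\mathrm{MF}}$, writes $\boldsymbol\theta_i=\mathbf U\mathbf v_i$, with $\mathbf U$ held by the server and $\mathbf v_i\in\mathbb R^r$ held by client $i$. The rank is the number of personal parameters, and it multiplies the size of the server's model. In their work it is tuned empirically. Two of their settings suggest asking how large it has to be.

**Example 1** (Two labels). *Two groups name two classes in opposite ways. Their linear classifiers are $\boldsymbol\theta$ and $-\boldsymbol\theta$, so rank one serves both groups.*

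**Example 2** (Many labels). *Each group applies its own permutation to $C$ labels, as in their permuted MNIST experiment. Up to $C!$ clusters can occur. Permuting the outputs of one classifier shows that rank of order $C^2$ suffices. However, a client only needs the correct decisions, and many parameter vectors produce those.*

Motivated by these examples, we ask: **what is the least rank at which every labeling convention can be served without error?**

To isolate the cost of misalignment, suppose that the clients share features $x$ in the probability simplex $\Delta\subset\mathbb R^C$, such as the output of a common classifier. The *class* of $x$ is the index of its unique largest coordinate. A client with *convention* $\pi$, a permutation of $[C]$, gives class $c$ the label $\pi(c)$. Its model is a matrix $W\in\mathbb R^{C\times C}$, with rows indexed by labels and columns by classes. Biases can be absorbed into $W$ because the coordinates of $x$ sum to one.

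We say that $W$ *serves* $\pi$ on $\mathcal X\subset\Delta$ if

$$(Wx)_{\pi(c)}>(Wx)_j\qquad\text{for every class } c,\text{ every }x\in\mathcal X\text{ of class }c,\text{ and every }j\ne\pi(c).$$

We study

$$r^\star(\mathcal X):=\min\Big\{\operatorname{rank}\,[\operatorname{vec}(W_\pi)]_{\pi}\ :\ W_\pi\text{ serves }\pi\text{ on }\mathcal X\text{ for every }\pi\Big\} \tag{2}$$

for three kinds of features:

$$\mathcal X_\varepsilon=\{\max_c x_c\ge1-\varepsilon\},\qquad \mathcal X_{\rm maj}=\{\max_c x_c>\tfrac12\},\qquad \mathcal X_{\rm plu}=\{\text{the largest coordinate is unique}\}.$$

Here $0\le\varepsilon<1/2$, and $\mathcal X_0$ consists of the one-hot vectors.

Our contributions are as follows.

- In Section 3 we give an explicit factorization that serves all $C!$ conventions. Its rank ranges from $C$ to about $C\log_2C$, according to the noise it must tolerate.
- In Section 4 we prove that this factorization is exactly optimal for nearly one-hot features, and optimal up to an absolute constant for every $\varepsilon<1/2$. We also show that $r^\star(\mathcal X_{\rm plu})=(C-1)^2$.
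- In Section 5 we find the asymptotic accuracy below the threshold and the rank needed for $k\ge C\log C$ random clusters. We also give a lower bound for deep networks.

## 2 Related Work

Permuted labels are a common benchmark in clustered and factorized FL (Sattler et al., 2021; Jeong & Hwang, 2022; Dadras et al., 2025). Theory for shared subspaces usually assumes that the target parameters have low rank (Collins et al., 2021), or approximates given targets under a quadratic loss (Liu et al., 2024). Zakerinia et al. (2025) also personalize within a low-dimensional parameter subspace. To our knowledge, the quantity (2) has not been studied.

The closest mathematical results concern one-hot features. Write the entry $(j,c)$ of a model as $\langle u_{j,c},\mathbf v\rangle$. Serving $\pi$ then amounts to exposing $\sum_c u_{\pi(c),c}$ as a vertex of a Minkowski sum of $C$ polytopes. Fukuda & Weibel (2007) show that all $C^C$ choices can be vertices in dimension $C+1$. Sanyal (2009) gives a topological obstruction to realizing all choices, which does not apply when only permutations are required. The vertex counts of Montúfar et al. (2022) give $r^\star\ge C-O(C/\log C)$. Collapsibility of nerves (Wegner, 1975), or the compression scheme of Daniely & Shalev-Shwartz (2014), improves this to $C-1$.

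Existing tools therefore place $r^\star(\mathcal X_0)$ between $C-1$ and $C+1$. We find the exact value using cycles of chessboard complexes (Björner et al., 1994). Liu & Li (2026) use a different topological argument to remove a gap of one for a Natarajan dimension.

These lower bounds do not improve with noise. Bounds that exploit robustness usually normalize the entries or the embeddings, as in Alon (2009) and Bangachev et al. (2026). In our setting, entries in $[-1,1]$ and score gaps of at least $\gamma$ would give $C!\le(1+2/\gamma)^r$ by a volume argument. Problem (1) has no such normalization, and correctness on $\mathcal X_\varepsilon$ allows score gaps of arbitrarily different sizes. We know of no earlier result giving a superlinear lower bound on $r^\star(\mathcal X_\varepsilon)$.

Several of our ingredients are classical. The construction is an output code (Dietterich & Bakiri, 1995). The noisy lower bound uses bases of maximal determinant (see Awerbuch & Kleinberg, 2008), a sampling argument in the style of Clarkson (1995), and descriptions of points relative to nearby points, as in Indyk & Wagner (2017). The arguments for Section 5 adapt those of Alon et al. (1985) and Bartlett et al. (1998).

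## 3 Construction

Fix an integer $q\ge2$, put $\ell=\lceil\log_qC\rceil$, and choose an injective code $\phi:[C]\to\{0,\dots,q-1\}^\ell$. Define

$$W_\pi[j,c]=\langle\phi(j),\phi(\pi(c))\rangle-\tfrac12\|\phi(j)\|_2^2. \tag{3}$$

The sum $\sum_c\phi(\pi(c))$ does not depend on $\pi$. Hence $\operatorname{vec}(W_\pi)=\mathbf U\mathbf v_\pi$ for a fixed matrix $\mathbf U$, where

$$\mathbf v_\pi=\big(1,\phi(\pi(1)),\dots,\phi(\pi(C-1))\big).$$

Given $x$, put $y=\sum_cx_c\phi(\pi(c))$. Then

$$(W_\pi x)_j=\tfrac12\|y\|_2^2-\tfrac12\|y-\phi(j)\|_2^2,$$

so the model predicts the label whose codeword is nearest to $y$. Since $\|y-\phi(\pi(c))\|_\infty\le(1-x_c)(q-1)$ and codewords have integer coordinates, we obtain the following.

**Proposition 1.** *The models (3) form a matrix $\mathbf\Theta$ of rank at most $1+(C-1)\lceil\log_qC\rceil$. Model $W_\pi$ predicts $\pi(c)$ whenever $(1-x_c)(q-1)<1/2$.*

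We take $q=C$ for nearly one-hot features, $q=\lceil1/(2\varepsilon)\rceil$ for $\mathcal X_\varepsilon$, and $q=2$ for $\mathcal X_{\rm maj}$. The first coordinate of $\mathbf v_\pi$ is constant, so the same rank bound holds when the parameters of a shared feature extractor are included in $\mathbf\Theta$.

## 4 Rank Guarantees

Throughout, $C\ge3$. Our first result shows that the saving in Example 1, where the rank is below the number of classes, occurs only for two classes.

**Theorem 2.** *If $0\le\varepsilon<\frac1{2(C-1)}$, then $r^\star(\mathcal X_\varepsilon)=C$.*

Our main result gives the cost of noise over its whole range.

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that, for all $0<\varepsilon<1/2$,*

$$\kappa\,C\Big(1+\frac{\log C}{\log(1/\varepsilon)}\Big)\ \le\ r^\star(\mathcal X_\varepsilon)\ \le\ C\Big(1+\frac{2\log C}{\log(1/\varepsilon)}\Big).$$

**Corollary 4.** *We have $r^\star(\mathcal X_{\rm maj})=\Theta(C\log C)$. Rank $\mathcal O(C)$ suffices on $\mathcal X_\varepsilon$ if and only if $\varepsilon\le C^{-\Omega(1)}$.*

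The first claim follows from $\mathcal X_{1/4}\subset\mathcal X_{\rm maj}$ and Proposition 1 with $q=2$.

The difficulty in Theorem 3 is that the rows of $W_\pi$ may form nested clusters, with memberships and scales that depend on $\pi$. Describing this hierarchy directly can cost as much as describing $\pi$. We show that most rows can nevertheless be located, at their own scale, relative to a few landmark rows. This takes only $\mathcal O(r\log(1/\varepsilon))$ bits, plus a small fraction of $C\log C$.

Once the true class need not hold a majority, no saving over permuting the outputs is possible.

**Theorem 5.** *We have $r^\star(\mathcal X_{\rm plu})=(C-1)^2$.*

| Features | Least rank | $C=10$ | $C=1000$ |
|---|---|---|---|
| Nearly one-hot | $C$ | $10$ | $1000$ |
| True class has a majority | $\Theta(C\log C)$ | at most $37$ | at most $9991$ |
| True class has a plurality | $(C-1)^2$ | $81$ | $998001$ |

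Table 1: Rank needed to serve all $C!$ conventions.

## 5 Further Setups

We now vary the rank, the number of clusters, and the model. The proofs are in Appendix A.5.

**Setup (1): Insufficient rank.** Take one-hot features, and average accuracy uniformly over classes and conventions. Ties count as errors.

**Proposition 6.** *For $1\le r\le C$, the best accuracy at rank $r$ lies between $(r-1)/C$ and $r/C+2/\log C+(2/e)^C$. In particular, it tends to $\alpha$ when $C\to\infty$ and $r/C\to\alpha$.*

**Setup (2): Random clusters.** Take one-hot features and $k$ clusters with independent uniform conventions.

**Proposition 7.** *If $k\ge C\log C$, then with probability at least $1-1/C$ the least rank serving all $k$ clusters is $\Theta(\min\{k/C,\,C\})$.*

Thus each unit of rank serves of order $C$ clusters, and $C^2$ random clusters already force the worst-case order.

**Setup (3): Deep networks.** Take a feedforward ReLU network with $L$ affine layers and $N$ units, including the $C$ outputs. Factorize its entire parameter vector, and allow arbitrary inputs.

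**Proposition 8.** *If all conventions are served at rank $r$ on one fixed input from each class, then*

$$r\ge\frac{\log C!}{L\log(22LCN^2)}.$$

Networks of bounded depth and size polynomial in $C$ therefore still need rank $\Omega(C)$.

## 6 Conclusions

We determined the rank that label misalignment imposes on low-rank pFL. It is $C$ for nearly one-hot features, of order $C\log C$ when the true class holds a majority, and $(C-1)^2$ when it holds only a plurality. Output codes are optimal up to a constant at every noise level below $1/2$. More confident shared features can therefore reduce the number of personal parameters even when their accuracy does not change.

Some limitations remain. Our results concern what (1) can represent, and do not show that pFL$^{\mathrm{MF}}$ finds these solutions. The constants in Theorem 3 are far apart. The matching bounds are for linear heads, and for deep networks we have only Proposition 8. The joint dependence on $k$ and $\varepsilon$ is also open.

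## A Theoretical Results

### A.1 Notation

Let $\mathcal V\subset\mathbb R^{C\times C}$ be an $r$-dimensional space containing all the models $W_\pi$. We write $\|\cdot\|$ for the maximum norm and $\log$ for the natural logarithm. For $t>0$, let $[t]_2$ be the least power of two that is at least $t$, with negative exponents allowed.

A map $\tau$ from a set of classes to labels is *realized* if some $W\in\mathcal V$ has, in every column $c$ of the domain, its unique maximum in row $\tau(c)$. Lemmas 9–12 are collected in Appendix A.6.

### A.2 Proof of Theorem 2

Proposition 1 gives the upper bound. For the lower bound, suppose that all permutations are realized in dimension less than $C$. Enlarging $\mathcal V$, we may assume that $r=C-1\ge2$. Define the open convex cones

$$\mathcal K_{c,j}=\{W\in\mathcal V:\ W[j,c]>W[l,c]\text{ for all }l\ne j\}.$$

They do not contain $0$, and distinct cones with the same $c$ are disjoint.

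We use reduced homology modulo two and two standard facts (Hatcher, 2002). The nerve of a finite family of open convex sets is homotopy equivalent to its union. A proper open subset of the sphere $S^{r-1}$ has no homology in degree $r-1$.

We first show that every map $[C]\to[C]$ with $C-1$ distinct values is realized. Fix classes $c\ne c'$, let $B$ be the other $r-1$ classes, and call $\mathcal K_{b,l}$ a *$B$-cone* if $b\in B$. Let $Z$ be the set of nonzero points of $\mathcal V$ that lie in no $B$-cone. The nerve of the $B$-cones has dimension at most $r-2$, so it is not homotopy equivalent to $\mathcal V\setminus\{0\}\simeq S^{r-1}$. Hence $Z\ne\emptyset$.

For a label $j$, let $y_j$ be the sum of the simplices $\{(b,\tau(b)):b\in B\}$ over all injections $\tau:B\to[C]\setminus\{j\}$. Deleting one vertex leaves exactly two ways to complete the injection. Thus $y_j$ is a nonzero $(r-2)$-cycle. Call $j$ *good* if $Z\not\subset\mathcal K_{c,j}\cup\mathcal K_{c',j}$.

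**(A)** *If $j$ is good, every such injection, extended by $c\mapsto j$ and $c'\mapsto j$, is realized.*

Let $\mathcal N$ be the nerve of the $B$-cones together with $\mathcal K_{c,j}$ and $\mathcal K_{c',j}$. Write $u,u'$ for the last two vertices. The union of these cones misses a ray, so $\mathcal N$ has no homology in degree $r-1$.

The cycle $u*y_j+u'*y_j$ lies in $\mathcal N$, because each of its simplices extends to a permutation. It is therefore the boundary of an $r$-chain. Every $r$-simplex has one vertex from each class, so this chain has the form $u*u'*y$. Comparing the boundary terms that contain $u$ but not $u'$ gives $y=y_j$. Hence all simplices of $u*u'*y_j$ lie in $\mathcal N$, as claimed.

**(B)** *Every label is good.*

Let $j$ be good, and put $D=\mathcal K_{c,j}\cap\mathcal K_{c',j}$. If $Z\cap D$ were empty, the $B$-cones would cover the convex set $D$. The nerve of their intersections with $D$ would be contractible and of dimension at most $r-2$. By (A) it would contain the nonzero $(r-2)$-cycle $y_j$, which is impossible. So $Z$ meets $D$.

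A point of $Z\cap D$ shows that every other label is good. At least one good label exists, because a point of $Z$ lies in $\mathcal K_{c,j}\cup\mathcal K_{c',j}$ for at most two labels $j$, and $C\ge3$.

**(C)** *Contradiction.*

By (A) and (B), all maps in the family $\mathcal T=\{\tau:[C]\to[C]\ :\ |\tau([C])|\ge C-1\}$ are realized. Any member can be changed at any single class while remaining in $\mathcal T$. For a permutation any change works, and otherwise we use the missing label.

In the notation of Lemma 9, choose $\tau\in\mathcal T$ maximizing $\|W(\tau)\|_F$. We have $W(\tau)=W(\tau|_I)$ for some $|I|\le r<C$. Change $\tau$ at a class outside $I$ to obtain $\tau'\in\mathcal T$. Then $W(\tau')$ is feasible for $\tau|_I$ and differs from its unique minimizer. So $\|W(\tau')\|_F>\|W(\tau)\|_F$, a contradiction. □

### A.3 Proof of Theorem 3

The upper bound follows from Proposition 1, since $q=\lceil1/(2\varepsilon)\rceil\ge\max\{2,1/(2\varepsilon)\}\ge\varepsilon^{-1/2}$.

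For the lower bound, put $\lambda=\varepsilon^2$. Theorem 2 gives $C\le r\le C^2$. By decreasing $\kappa$, we may therefore assume that $\lambda\ge1/C$ and that $C$ exceeds a large absolute constant.

Write $w_j$ for row $j$ of $W_\pi$, and put $c_j=\pi^{-1}(j)$. We use robustness only through

$$w_j(c_j)-w_k(c_j)\ \ge\ \lambda\|w_j-w_k\|\ >\ 0\qquad(j\ne k). \tag{4}$$

To prove (4), put $f=w_j-w_k$. One-hot inputs give $f(c_j)>0>f(c_k)$. The inputs $(1-\varepsilon)e_{c_j}+\varepsilon e_c$ give $f(c_j)\ge\varepsilon\max(-f)$, and similarly $-f(c_k)\ge\varepsilon\max f$. Hence also $f(c_j)\ge\varepsilon^2\max f$.

We attach a *record* to each permutation, one item at a time. We will bound the number of records and the number of permutations that share one. An item is *cheap* if, given the preceding items, it has at most

$$(2/\lambda)^{Kr}(\log C)^{KC}$$

possible values, for an absolute constant $K$. To record a vector *up to $\delta$* means to record its cell in a fixed partition into sets of diameter at most $\delta$, as in Lemma 10. The record has a bounded number of items, and all but one are cheap.

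Set $m=\lfloor C^{1/4}\rfloor$ and $h=\lceil C/100\rceil$. Items with $C^{O(m^3)}$ values are cheap.

**(A) Landmarks.** For a set $S$ of $m$ labels, called landmarks, and for $j\notin S$, define

$$A_j=\{c:\ w_j(c)>w_a(c)\text{ for all }a\in S\}.$$

Then $c_j\in A_j$. If $S$ is uniformly random, the expected number of labels that beat all landmarks in a given column is at most $(C-m)/(m+1)$. Choose $S$ with

$$\sum_{j\notin S}|A_j|\le C^2/m. \tag{5}$$

Record $S$ and $(c_a)_{a\in S}$.

For every label $j$, define $\xi_j\in\mathbb R^S$ by $\xi_j(a)=w_j(c_a)$. By (4), for $a,b\in S$ the vector $g=\xi_a-\xi_b$ satisfies

$$g(a)\ge\lambda\|g\|,\qquad -g(b)\ge\lambda\|g\|,\qquad \|w_a-w_b\|\le\|g\|/\lambda. \tag{6}$$

For $j\notin S$, let $a_j$ be a landmark minimizing $\|w_j-w_a\|$, and let $R_j>0$ be this distance. Call $b\in S$ a *$Q$-anchor* for $j$ if $\|\xi_{a_j}-\xi_b\|\le QR_j$. Recording every $a_j$ would cost too much. The next two steps obtain anchors at a lower cost.

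**(B) Coarse anchors.** Consider the linear map $W\mapsto\omega=(\xi_a)_{a\in S}\in\mathbb R^{m\times m}$ on $\mathcal V$, and let $\mathcal V_0$ be its kernel. Fix a linear map $\Lambda$ such that $W-\Lambda\omega\in\mathcal V_0$ for every $W\in\mathcal V$.

For a set $J$ of non-landmarks, consider the functionals $W\mapsto\xi_k(a)$ on $\mathcal V_0$, indexed by $(k,a)\in J\times S$. A *$J$-basis* is a set $B$ of indices whose functionals form a basis of the span of all these functionals. Fix a determinant on that span, and give $B$ the weight

$$|\det B|\prod_{(k,a)\in B}R_k^{-1}.$$

For each $J$, choose a $J$-basis of maximum weight. It has at most $r$ elements. Take a uniformly random set $H$ of $h$ non-landmarks and a further random non-landmark $j$. Given $H\cup\{j\}$, the label $j$ is uniform in this set. So the chosen basis has on average at most $r/(h+1)$ indices in row $j$.

Consequently, we can choose $H$ with the following property. Writing $T=[C]\setminus(S\cup H)$, there are maximum-weight $(H\cup\{j\})$-bases $B_j$ for $j\in T$, with $d_j$ indices in row $j$, such that

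$$\sum_{j\in T}d_j\le100r.$$

Record $H$ and $(d_j)$, which are cheap. For each $k\in H$, record $a_k$ and the total number $n_k\le Cm$ of indices in row $k$ over all the $B_j$. This item has at most $C^{2h}$ values, and it is the only one that need not be cheap.

Among all tuples of bases with the recorded counts $(d_j)$ and $(n_k)$, fix one maximizing $\prod_j|\det B_j|$. This choice depends only on the record. The factor $\prod_jR_j^{-d_j}\prod_kR_k^{-n_k}$ is the same for all these tuples. So the fixed tuple maximizes the product of the weights, and each of its bases has maximum weight. We use this tuple from now on.

On $\mathcal V_0$, expand

$$\xi_j(a)=\sum_{(k,b)\in B_j}M_{a,(k,b)}\,\xi_k(b).$$

Exchanging $(k,b)$ for $(j,a)$ multiplies the weight by $|M_{a,(k,b)}|R_k/R_j$. Hence $|M_{a,(k,b)}|R_k\le R_j$.

Apply the expansion to $W_\pi-\Lambda\omega$. The terms with $k=j$ lie in a fixed subspace $F_j\subset\mathbb R^S$ of dimension at most $d_j$. In each term with $k\in H$, replace the entry $\xi_k(b)$ of $W_\pi$ by $\xi_{a_k}(b)$, which is an entry of $\omega$. Each replacement changes the result by at most $R_j$ in norm. Since also $\|\xi_j-\xi_{a_j}\|\le R_j$, we obtain

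$$\operatorname{dist}_\infty(\xi_{a_j},\ \Lambda_j\omega+F_j)\le(r+1)R_j, \tag{7}$$

where $F_j$ and the linear map $\Lambda_j$ are determined by the record.

The coordinate functionals lie in the dual unit ball of $F_j$. By Lemma 10, we can partition $S$ into at most $(1+4/\lambda)^{d_j}$ groups so that

$$|f(a)-f(b)|\le\lambda\|f\|\qquad\text{for }f\in F_j\text{ and }a,b\text{ in the same group}.$$

Record the group of $a_j$ for every $j\in T$. This is cheap.

Let $b_j$ be the first member of that group minimizing the Euclidean distance from $\xi_{b_j}$ to $\Lambda_j\omega+F_j$. The tuple $(b_j)$ is determined by the signs of at most $Cm^2$ fixed quadratic forms in the $m^2$ entries of $\omega$. By Lemma 11 it has $C^{O(m^2)}$ values, and we record it.

Put $D=\sqrt m(r+1)R_j$. By (7), the vector $g=\xi_{a_j}-\xi_{b_j}$ is within $2D$ of some $f\in F_j$. Using (6),

$$2\lambda\|g\|\le g(a_j)-g(b_j)\le\lambda\|f\|+4D\le\lambda\|g\|+6D.$$

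Thus $\|g\|\le6D/\lambda$. For large $C$, this makes $b_j$ a $(C^4/2)$-anchor for every $j\in T$.

**(C) Fine anchors.** For distinct landmarks, put

$$t_{ab}=\big[\|\xi_a-\xi_b\|\big]_2,\qquad z_{ab}=(\xi_a-\xi_b)/t_{ab}.$$

The direction of a difference determines its scale, in the following sense:

$$\|z_{ab}-z_{a'b}\|\le\lambda/4\quad\Longrightarrow\quad t_{ab}=t_{a'b}. \tag{8}$$

Indeed, suppose that $t_{ab}\ge2t_{a'b}$. By (6), $z_{a'b}(a')\ge\lambda/2$, so $z_{ab}(a')\ge z_{a'b}(a')/2$. It follows that $\xi_a(a')\ge\xi_{a'}(a')$, contradicting (4). The other case is symmetric.

Let $J$ be the set of $j\in T$ for which $b_j$ is not a $(100/\lambda)$-anchor. For $j\in J$, put $t_j=t_{a_jb_j}$ and $\eta_j=[R_j/t_j]_2$. Then

$$C^{-4}\le\eta_j\le\lambda/50.$$

Record $J$, all $\eta_j$, and all $z_{ab}$ up to $C^{-4}$. These items are cheap.

The vector $(\xi_j-\xi_{b_j})/t_j$ is within $\eta_j$ of $z_{a_jb_j}$. Apply Lemma 12 to the maps $W\mapsto\xi_j-\xi_{b_j}$ for $j\in J$, with scales $2t_j$ and accuracy $C^{-4}/2$. We can then cheaply record a subspace $Y$ of dimension at most $r$ that contains a vector $y=(y_j)_{j\in J}$ with

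$$\|y_j-z_{a_jb_j}\|\le2\eta_j.$$

Record $y$ up to $\lambda/10$. Next, equip $Y$ with the norm $\sum_j\|u_j\|/\eta_j$. The functional

$$\Phi(u)=\sum_{j\in J}u_j(a_j)/\eta_j$$

has dual norm at most one, and we record it up to $\lambda$ in that dual norm. Both items are cheap by Lemma 10.

For each value of the current record, fix a reference permutation with that record. Mark its quantities with primes. For any $\pi$ with the same record, put $g_j=z_{a_jb_j}-z_{a'_jb_j}$, where both vectors are computed from $W_\pi$. Then

$$\|y_j-y'_j-g_j\|\le5\eta_j\le\lambda/10,$$

so $\|g_j\|\le\lambda/5$. By (8), $g_j=(\xi_{a_j}-\xi_{a'_j})/t_j$. We may therefore apply (6) to obtain

$$\sum_{j\in J}\Big(\frac{2\lambda\|g_j\|}{\eta_j}-10\Big)\ \le\ (\Phi-\Phi')(y-y')\ \le\ \lambda\sum_{j\in J}\Big(\frac{\|g_j\|}{\eta_j}+5\Big).$$

Hence $\sum_j\|g_j\|/\eta_j\le15C/\lambda$. Since $t_j\eta_j\le2R_j$,

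$$\sum_{j\in J}\frac{\|\xi_{a_j}-\xi_{a'_j}\|}{R_j}\le\frac{30C}{\lambda}.$$

So $a'_j$ is a $(300/\lambda)$-anchor for all but at most $C/10$ labels $j\in J$. Record the exceptions and remove them from $T$. For the remaining $j\in J$, replace $b_j$ by $a'_j$.

The record now determines a set $T$ with $|T|\ge C/2$ and landmarks $(b_j)_{j\in T}$. By (6), they satisfy

$$\|w_j-w_{b_j}\|\le QR_j,\qquad Q:=301/\lambda^2. \tag{9}$$

**(D) Short lists of classes.** We return to the full rows. Put $\delta=\lambda^3/8000$ and

$$s_j=\big[\|w_j-w_{b_j}\|\big]_2,\quad p_j=\frac{w_j-w_{b_j}}{s_j},\qquad s_{ab}=\big[\|w_a-w_b\|\big]_2,\quad p_{ab}=\frac{w_a-w_b}{s_{ab}},$$

for $j\in T$ and distinct $a,b\in S$. Set $s_{bb}=0$ and $p_{bb}=0$. We complete the record with three cheap items:

1. All $p_j$ and $p_{ab}$ up to $\delta$. For this, apply Lemma 12 to these at most $2C$ maps with accuracy $\delta/4$, and record the approximating point up to $\delta/2$.
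2. All ratios $s_{ab}/s_{eb}$ with $a,e\ne b$, clipped to the interval $[\delta^2,\delta^{-2}]$.
3. The numbers $\alpha_j=[\,|A_j|\,]_2$ for $j\in T$.

Now let $\pi,\pi'$ be any two permutations with the same complete record. We claim that

$$c_j\in A'_j\quad\text{or}\quad c'_j\in A_j\qquad\text{for every }j\in T. \tag{10}$$

Fix $j$, write $b=b_j$, and put $\theta_a=s_{ab}/(s_j+s_{ab})$ for $a\in S$. Then

$$\frac{w_j-w_a}{s_j+s_{ab}}=(1-\theta_a)p_j-\theta_ap_{ab}. \tag{11}$$

Since $\|w_j-w_a\|\ge R_j$, inequality (9) gives $s_j+s_{ab}\le6Q\|w_j-w_a\|$. By (4), the value of (11) at $c_j$ is at least $\lambda/(6Q)\ge4\delta$. This includes $a=b$, where $\theta_b=0$. The affine function

$$\theta\mapsto(1-\theta)p_j(c_j)-\theta p_{ab}(c_j)$$

is therefore at least $4\delta$ on $[0,\theta_a]$. Its slope has absolute value at most two, so it is at least $2\delta$ on $[0,\theta_a+\delta]$.

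Suppose that $\theta'_a\le\theta_a+\delta$ for all $a$. By item 1, the expression (11) for $\pi'$ is then positive at $c_j$ for every $a$. This means that $c_j\in A'_j$. The symmetric condition gives $c'_j\in A_j$.

If neither condition holds, there are $a,e\ne b$ with $\theta'_a>\theta_a+\delta$ and $\theta_e>\theta'_e+\delta$. Using $s_{ab}/s_j=\theta_a/(1-\theta_a)$, we get

$$\frac{s_{ab}}{s_{eb}}<\frac{s'_{ab}}{s'_{eb}},\qquad \frac{s_{ab}}{s_{eb}}<\delta^{-2},\qquad \frac{s'_{ab}}{s'_{eb}}>\delta^2.$$

The clipped ratios then differ, contradicting item 2. This proves (10).

**(E) Counting.** Fix a record and $j\in T$. Suppose that $c_j$ takes $\nu$ distinct values among the permutations with this record, and choose one permutation for each value. Each set $A_j$ contains its own value and at most $\alpha_j-1$ others. By (10), $\binom\nu2\le\nu(\alpha_j-1)$, so $\nu\le2\alpha_j\le4|A_j|$.

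By (5) and the arithmetic–geometric mean inequality, the number of permutations with this record is at most

$$C^{C-|T|}\prod_{j\in T}4|A_j|\ \le\ C^{C-|T|}(8C/m)^{|T|}\ \le\ C^C(8/m)^{C/2}.$$

Since $C!\ge(C/e)^C$, counting the records gives, for an absolute constant $K$,

$$e^{-C}(m/8)^{C/2}\ \le\ C^{2h}(2/\lambda)^{Kr}(\log C)^{KC}.$$

Taking logarithms,

$$Kr\log(2/\lambda)\ge\Big(\frac18-\frac1{50}-o(1)\Big)C\log C.$$

Finally, $\log(2/\lambda)\le3\log(1/\varepsilon)$. Together with $r\ge C$, this proves the theorem. □

### A.4 Proof of Theorem 5

Let $P_\pi$ be the permutation matrix with $P_\pi e_c=e_{\pi(c)}$. The matrices $P_\pi-\mathbf 1\mathbf 1^\top/C$ serve all conventions on $\mathcal X_{\rm plu}$. They span the matrices with zero row and column sums, a space of dimension $(C-1)^2$.

Conversely, suppose that $W_\pi$ serves $\pi$. By continuity, $w_{\pi(c)}-w_{\pi(c')}$ is orthogonal to every $x\in\Delta$ in which $x_c=x_{c'}$ exceeds all other coordinates. These points span the hyperplane $\{x_c=x_{c'}\}$. Hence

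$$w_{\pi(c)}-w_{\pi(c')}=\alpha_{cc'}(e_c-e_{c'}),$$

and the input $e_c$ shows that $\alpha_{cc'}>0$. Summing around each triangle of classes shows that all $\alpha_{cc'}$ are equal. Thus $W_\pi=\alpha_\pi P_\pi+\mathbf 1\beta_\pi^\top$ with $\alpha_\pi>0$.

Subtracting column means is a linear map that sends $W_\pi$ to $\alpha_\pi(P_\pi-\mathbf 1\mathbf 1^\top/C)$. Therefore $r\ge(C-1)^2$. □

### A.5 Proofs for Section 5

**Proof of Proposition 6.** For the lower bound, use (3) with $q=C$ on $r-1$ columns, and set the other columns to zero.

For the upper bound, apply Lemma 9 to the restriction of $\pi$ to the classes on which $W_\pi$ is correct. Each model can then be replaced, without loss of accuracy, by one from a fixed list of at most $2^CC^r$ matrices. A fixed matrix is correct on at least $a$ classes for a fraction at most $1/a!\le e^CC^{-a}$ of the permutations. With $a=r+\lceil2C/\log C\rceil$, all but a fraction $(2/e)^C$ of the conventions therefore have at most $a-1$ correct classes. □

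**Proof of Proposition 7.** Let $M=\max_{c,j}|\{i:\pi_i(c)=j\}|$, and define

$$W_i[j,c]=-\prod_{i':\,\pi_{i'}(c)=j}(i-i')^2.$$

This entry is zero if $\pi_i(c)=j$ and negative otherwise. It is a polynomial in $i$ of degree at most $2M$, so the rank is at most $2M+1$. The binomial tail bound gives

$$\Pr(M\ge8k/C)\le C^2(e/8)^{8k/C}\le C^{-6}.$$

Rank $C$ also suffices, by Theorem 2.

For the lower bound, keep the first $k'=\min\{k,C^2\}$ clusters. The conventions served by $\mathbf U\mathbf V^\top$ are determined by the signs of at most $C^5$ quadratic polynomials in at most $2rC^2$ variables. By Lemma 11, at most $(44C^5)^{2rC^2}$ tuples can be served. If $r\le k'/(72C)$, this is at most $(C!)^{k'/2}$. The random tuple is then served with probability at most $(C!)^{-k'/2}\le C^{-2}$. □

**Proof of Proposition 8.** Fix the $C$ inputs, and write the parameters as $\mathbf U\mathbf v$. Once the signs of the preactivations in earlier layers are fixed, those in layer $l$ are polynomials in $\mathbf v\in\mathbb R^r$ of degree at most $l$. Apply Lemma 11 layer by layer, using pairwise score differences in the last layer. Each layer multiplies the number of patterns by at most $(22LCN^2)^r$. Since $C!$ patterns are needed, the bound follows. □

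### A.6 Useful Lemmas

The first three lemmas are known. The last handles the unbounded scales in Theorem 3.

**Lemma 9** (Compression; cf. Daniely & Shalev-Shwartz, 2014). *For a realized map $\tau$, let $W(\tau)$ be the unique matrix of least Frobenius norm in $\mathcal V$ satisfying $W[\tau(c),c]-W[j,c]\ge1$ for all $c$ in the domain and all $j\ne\tau(c)$. Then $W(\tau)=W(\tau|_I)$ for some set $I$ of at most $r$ classes.*

*Proof.* The minimizer is a nonnegative combination of the normals in $\mathcal V$ of its active constraints. By Carathéodory's theorem, at most $r$ normals are needed. The optimality conditions still hold when we keep only their classes. □

**Lemma 10** (Volume bound). *A ball of radius $R$ in a normed space of dimension at most $n$ can be partitioned into at most $(1+4R/\delta)^n$ sets of diameter at most $\delta$.*

**Lemma 11** (Warren, 1968; Goldberg & Jerrum, 1995). *A family of $p\ge1$ real polynomials of degree at most $D\ge1$ in $n$ variables has at most $(22Dp)^n$ sign patterns in $\{-,0,+\}^p$.*

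**Lemma 12** (Rescaled subspaces). *Let $T_1,\dots,T_p$ be linear maps from a space of dimension at most $r$ to coordinate spaces, and let $0<\eta<1$. There is a list of at most*

$$2^r\big(32\log_2(4r/\eta)\big)^p$$

*subspaces of dimension at most $r$ with the following property. For every $v$ and all powers of two $s_i\ge\|T_iv\|$, the vector $(T_iv/s_i)_{i=1}^p$ is within $\eta$ of a listed subspace in the maximum norm.*

*Proof.* After taking the quotient by the common kernel, the coordinate functionals of the $T_i$ span the dual space. Write $i(f)$ for the map to which a functional $f$ belongs.

For each possible vector of counts $(d_i)$, fix a basis with $d_i$ functionals from $T_i$ and largest absolute determinant. This gives at most $2^{r+p}$ bases. For any scales, one of them maximizes $|\det B|\prod_is_i^{-d_i}$ over all bases. In that basis, write $f=\sum_{\beta\in B}M_{f\beta}\beta$. Exchanging one element shows that

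$$|M_{f\beta}|\,s_{i(\beta)}/s_{i(f)}\le1.$$

For $i\ne k$, let $\mu_{ik}$ be the largest $|M_{f\beta}|$ with $i(f)=i$ and $i(\beta)=k$, or zero if there is no such pair. Form a directed graph on $[p]$ with an arc $(i,k)$ whenever $\mu_{ik}>0$. Its *strength* is $\mu_{ik}s_k/s_i\le1$. Call the arc *strong* if its strength exceeds $\eta/r$.

Consider spanning forests of the underlying undirected multigraph. The product of the strengths in a forest $F$ is

$$\prod_{(i,k)\in F}\mu_{ik}\ \prod_is_i^{\operatorname{in}_F(i)-\operatorname{out}_F(i)}.$$

There are at most $16^p$ pairs of in-degree and out-degree vectors. For each pair that occurs, fix a forest maximizing the first product. For any scales, one of these fixed forests has maximum product of strengths. In that forest the endpoints of every strong arc are joined by a path of strong arcs, since otherwise an exchange would increase the product.

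For each arc of this forest, specify either that it is not strong, or the ratio $s_k/s_i$. In the second case the ratio is a power of two in $(\eta/(r\mu_{ik}),\,1/\mu_{ik}]$. There are at most $\log_2(4r/\eta)$ choices per arc. These choices determine the components of the graph of strong arcs, and all ratios $s_k/s_i$ within each component.

Define $\widehat M_{f\beta}=M_{f\beta}s_{i(\beta)}/s_{i(f)}$ if $i(f)$ and $i(\beta)$ lie in the same component, and $\widehat M_{f\beta}=0$ otherwise. This matrix is determined by the choices made so far. Put $y_f=f(v)/s_{i(f)}\in[-1,1]$. Each omitted coefficient has absolute value at most $\eta/r$, and each row has at most $r$ of them. Hence

$$\|y-\widehat M\,(y_\beta)_{\beta\in B}\|\le\eta.$$

The column spaces of the matrices $\widehat M$ form the required list. □
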